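\documentclass[11pt,a4paper]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Lower Bounds and Near-Optimal OFF Methods for High-Dimensional
Finite Sums with Lazy Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much curvature information is
needed to compensate for scarce gradients in high-dimensional nonconvex
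finite-sum optimization. The $m$ components have Lipschitz derivatives of
orders $1,\dots,p$, their gradients lie within $\sigma$ of their mean, and
the problem constants are fixed. Let
$\bar m=\min\{m,\lceil\sigma^2\eps^{-2}\rceil\}$ and
$\bar m\le N_g\le c\,\bar m^{1-1/(2p)}\eps^{-1-1/p}$, with $c$ a small
constant. A randomized method that finds an $\eps$-first-order stationary
point with $N_g$ component gradients and $N_h$ component Hessians must satisfy
\[
N_gN_h^{2p-1}=\Omega\big(\bar m^{2p-1}\eps^{-2p-2}\big).
\]
This holds even if each Hessian comes with all higher derivatives and
polynomially many function values are free. An objective-function-free (OFF)
method attains the bound up to logarithmic factors in both budgets. For
$p\ge2$ and $m\ge\sigma^2\eps^{-2}$, Hessian-vector products suffice, and
the output can be made an approximate second-order stationary point. In
particular, for $p=2$ and such $m$, the $\Ot(\eps^{-7/2})$ component gradients
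of Zhu's subsampled OFF Newton method can be reduced to $\Ot(\eps^{-2})$ at
the price of $\Ot(\eps^{-10/3})$ Hessian-vector products. The first exponent
is optimal, and so is the second at that gradient budget.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the number of gradients needed for the finite-sum problem
\begin{equation}\label{eq:fs}
\min_{x\in\R^n}\ f(x)=\frac1m\sum_{i=1}^m f_i(x)
\end{equation}
with smooth, possibly nonconvex components. We call $x$ an $\eps$-first-order
stationary point (FOSP) when $\|\nabla f(x)\|\le\eps$. It is an
$(\eps,\eps_h)$-second-order stationary point (SOSP) when
$\nabla^2f(x)\succeq-\eps_hI$ also holds. Vectors carry the Euclidean norm,
and matrices and tensors the operator norm. We write $[m]=\{1,\dots,m\}$, and
$L_q$ denotes a common Lipschitz constant of the tensors $\nabla^qf_i$.

Gradients are the dominant cost of subsampled Newton methods on large sums. The
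objective-function-free (OFF) method OFF-RN2CM of Zhu~\cite{Zhu} reaches an
$(\eps,\sqrt{L_2\eps})$-SOSP with $\Ot(\eps^{-7/2})$ component gradients, but
only $\Ot(\eps^{-11/4})$ component Hessian-vector products. For its
first-order method, the same paper proposes a lazy-gradient rule, which keeps
an old gradient as long as it is provably accurate. One can go further and
correct the old gradient with curvature information. We ask how few gradients
then suffice, and what each saving costs in curvature evaluations.

The \emph{total} number of evaluations is well understood. Variance reduction
gives the rate $\eps^{-3}$, using either gradient differences~\cite{SPIDER}
or Hessian-vector products~\cite{ACDFSS}. Following the single-function lower
bounds of~\cite{CDHS} and the finite-sum bounds of~\cite{EKZ}, the optimal
dependence on $m$ was established for Lipschitz component gradients
in~\cite{PTJ} and for higher smoothness in~\cite{WuFS}. Separate budgets have
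been studied when \emph{Hessians} are scarce~\cite{DCJ,ABSZ,WuTO}. The lower
bound of~\cite{WuTO} lets every Hessian query return a gradient too, so it
does not address scarce gradients. The closest work is that of Chen et
al.~\cite{Chen}, who consider reusable samples with Lipschitz Hessians. They
prove that $\Omega(\eps^{-3}/\log^{1/4}(1/\eps))$ evaluations are necessary
in total, and that $\Omega(\eps^{-2})$ gradients are necessary even when
Hessians are free. They leave the trade-off between the two budgets open.

We determine this trade-off on the gradient-scarce side, up to logarithmic
factors, for every $m$ and every order of smoothness $p$. We assume Lipschitz
component derivatives and a uniform bound $\sigma$ on
$\|\nabla f_i-\nabla f\|$. The main result is a lower bound for all randomized
methods in polynomially large dimension (Theorem~\ref{th:lower}). It allows
function values and full derivative tensors. We match it with OFF methods
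(Theorem~\ref{th:upper} and Corollary~\ref{cor:main}). For $p\ge2$ and
$m\ge\sigma^2\eps^{-2}$, it suffices to change the gradient estimator in
OFF-RN2CM, and the optimal curve is $N_gN_h^{2p-1}\approx\eps^{-6p}$. Thus
additional smoothness improves the trade-off, although the total complexity
remains $\eps^{-3}$ for every $p$. Table~\ref{tab:summary} lists the rates.

\begin{table}[h]
\centering\small
\caption{Main results for fixed problem constants and high dimension. Here
$\bar m=\min\{m,\lceil\sigma^2\eps^{-2}\rceil\}$. The listed $N_h$ is
necessary for an FOSP up to a constant. It is sufficient up to logarithmic
factors in both budgets. HVP stands for Hessian-vector product.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}\hline\hline
Setting & Gradients $N_g$ & Curvature queries $N_h$ & Attained with\\ \hline
any $m$, $p\ge1$ & $\bar m$ to $c\,\bar m^{1-\frac1{2p}}\eps^{-1-\frac1p}$
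 & $\bar m\,(\eps^{-2p-2}/N_g)^{\frac1{2p-1}}$ & tensors, FOSP\\
$m\ge\sigma^2\eps^{-2}$, $p\ge2$ & $\bar m$ to $c\,\eps^{-3}$
 & $(\eps^{-6p}/N_g)^{\frac1{2p-1}}$ & HVPs, SOSP\\
$m\ge\sigma^2\eps^{-2}$, $p=2$ & $\bar m\asymp\eps^{-2}$
 & $\eps^{-10/3}$ & HVPs, SOSP\\ \hline\hline
\end{tabular}
\end{table}

\noindent\textbf{Organization.}
Section~\ref{sec:lower} constructs the hard finite sum and proves the lower
bound. Section~\ref{sec:upper} gives the matching OFF methods.
Section~\ref{sec:con} discusses what remains open.

\section{Lower bounds for methods with lazy gradients}\label{sec:lower}

We first fix the model, then build the hard instance, and finally count what
each type of query reveals about it.

\subsection{Problem class and queries}

Let $p\ge1$ be an integer, let $\Delta,\sigma,L_1,\dots,L_p>0$, and let the
initial point be $x_0=0$.

\begin{assumption}\label{as:class}
Problem~\eqref{eq:fs} has the following properties.
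\begin{itemize}
\item[(i)] Each $f_i$ is $\max\{p,2\}$ times continuously differentiable, and
$\nabla^qf_i$ is $L_q$-Lipschitz on $\R^n$ for every $q\in[p]$.
\item[(ii)] $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$ for all $i$ and $x$.
\item[(iii)] The set $\{x: f(x)\le f(x_0)\}$ is bounded, and
$f(x_0)-\inf f\le\Delta$.
\end{itemize}
\end{assumption}

For $p\ge2$, such problems satisfy the hypotheses of~\cite[Theorem~7]{Zhu}
with constants independent of $m$, $n$ and $\eps$. Indeed,
$\|\nabla^2f_i\|\le L_1$ everywhere, and
$\|\nabla f_i\|\le\sigma+\sqrt{2L_1\Delta}+L_1$ within distance one of the
level set.

A query specifies an index $i$, a point $x$, and one of three types.
\begin{itemize}
\item A \emph{value query} returns $f_i(x)$.
\item A \emph{curvature query} returns all derivatives of $f_i$ at $x$ of
order at least two that exist.
\item A \emph{gradient query} returns $\nabla f_i(x)$ together with both of
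the above.
\end{itemize}
A method with budgets $(N_f,N_g,N_h)$ makes at most $N_f$ value queries,
$N_g$ gradient queries and $N_h$ curvature queries on every run. Its queries
and output are arbitrary measurable functions of a random seed and the
earlier answers. A component Hessian-vector product costs at most one
curvature query.

Our bounds are expressed through
\begin{equation}\label{eq:S}
\bar m=\min\Big\{m,\Big\lceil\frac{\sigma^2}{\eps^2}\Big\rceil\Big\},\qquad
\lambda_q=\Big(\frac{\sqrt{\bar m}\,\eps}{L_q}\Big)^{1/q},\qquad
S_q=\frac{\bar m\Delta}{\eps\lambda_q},\qquad S=\min_{q\in[p]}S_q,
\end{equation}
and
\begin{equation}\label{eq:H}
H(N)=\min_{q\in[p]}\ N\Big(\frac{S_q}{N}\Big)^{2q/(2q-1)}.
\end{equation}

\subsection{The hard finite sum}

Fix a nondecreasing $\psi\in C^\infty(\R)$ that equals $0$ on
$(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define
\[
\chi=1-\psi,\qquad \phi(t)=\int_0^t\chi(s^2/4)\,ds,\qquad
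\omega(z)=\sqrt{1+\|z\|^2},\qquad \zeta(z)=\nabla\omega(z)=\frac z{\omega(z)}.
\]
Then $\phi(t)=t$ on $[-1,1]$, $0\le\phi'\le1$, and
$|\phi(t)|\le\min\{|t|,2\}$. The map $\zeta$ is $1$-Lipschitz and satisfies
$\|\zeta\|<1$. Its Jacobian is $\sqrt{1-\|\zeta\|^2}\,(I-\zeta\zeta^\top)$.

Let $K,J,M,d$ be positive integers with $M\le m$. Let
$\kappa\in(0,\frac1{10}]$ be an absolute constant, to be fixed in
Lemma~\ref{lem:grad}, and put
\[
\gamma=\sqrt{J/M},\qquad \rho=100J,\qquad r=\kappa\sqrt J,\qquad b=\kappa r.
\]
The variable is $x=(z_1,w_1,\dots,z_K,w_K)$, with all blocks in $\R^d$.
Stage $k\in[K]$ has a vector $v_k\in\R^d$ and vectors $u_{k\nu j}\in\R^d$ for
$\nu\in[M]$ and $j\in[J]$. Let $U$ be the matrix whose columns are all these
vectors. We call $U$ \emph{regular} if $\|U^\top U-I\|\le\kappa$. Set $a_0=1$
and, for $k\in[K]$,
\begin{align*}
\bar u_k&=\frac1{\sqrt{MJ}}\sum_{\nu,j}u_{k\nu j}, &
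a_k&=\ip{\bar u_k}{\zeta(w_k/r)},\\
t_k&=\rho\,\ip{v_k}{\zeta(z_k/\rho)}, &
\tau_k&=J\,\psi(t_k^2/J^2)\,\chi(\|w_k\|^2/\rho^2).
\end{align*}
The building blocks are
\begin{align*}
W_k&=\gamma\rho\,\omega(z_k/\rho)+\frac{\gamma\rho^2}r\,\omega(w_k/\rho), &
P_k&=-\gamma t_k+\gamma b\,\chi(a_{k-1})\,\phi(t_k/b),\\
B_{k\nu}&=\sum_{j=1}^J\psi(\tau_k-j+1)\,\phi(\ip{u_{k\nu j}}{w_k}), &
\Theta_k&=\chi\Big(\sum_{l>k}\psi(2t_l^2/J^2)^2\Big),
\end{align*}
and $\bar B_k=\frac1M\sum_\nu B_{k\nu}$.

Partition $[m]$ into $M$ classes whose sizes $m_1,\dots,m_M$ differ by at
most one. Let $\nu(i)$ be the class of $i$, and let
$\pi_i=m/(Mm_{\nu(i)})\le2$. The unscaled instance is
\begin{equation}\label{eq:hard}
F=\sum_{k=1}^K(W_k+P_k-\bar B_k),\qquad
F_i=F-\sum_{k=1}^K\Theta_k\big(\pi_iB_{k\nu(i)}-\bar B_k\big).
\end{equation}
The weights $\pi_i$ ensure that $\frac1m\sum_iF_i=F$.

The mechanism is as follows. Once stage $k-1$ is finished, $P_k$ drives $t_k$
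over a distance of order $J$. Along the way, the $J$ terms of $B_{k\nu}$ are
switched on one at a time. When all are on, they pull $w_k$ towards
$r\bar u_k$, which finishes stage $k$. A term whose direction is still unknown
is linear near the query point unless it is being switched. Hence a gradient
reveals up to $J$ directions, whereas a curvature query reveals at most one.
For large $\|w_k\|$ the same switches turn the terms off, again one at a
time. This matters because a common cutoff factor would expose their sum in
the Hessian.

\begin{lemma}\label{lem:grad}
The constant $\kappa$ can be chosen so that, for every regular $U$,
$\|\nabla F(x)\|\le\gamma/20$ implies $a_K(x)\ge\frac12$.
\end{lemma}

\begin{proof}
In this proof, $C$ denotes constants that depend only on $\psi$, and $\kappa$
is taken small relative to them. Suppose $\|\nabla F(x)\|\le\gamma/20$. Since
$a_0=1$, it suffices to show that $a_{k-1}\ge\frac12$ implies
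$a_k\ge\frac12$. Write $y_{\nu j}=\ip{u_{k\nu j}}{w_k}$, so that
$\|y\|^2\le2\|w_k\|^2$. At most one $j$ has $\psi'(\tau_k-j+1)\ne0$, so the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:beta}
\beta:=\frac1M\sum_{\nu,j}\psi'(\tau_k-j+1)\phi(y_{\nu j}),\qquad
|\beta|\le\frac{C\|w_k\|}{\sqrt M}.
\end{equation}

\emph{Step 1: $w_k$ is small.} With $P_{K+1}=0$, we have
\begin{equation}\label{eq:gw}
\nabla_{w_k}F=\frac{\gamma\rho}r\zeta(w_k/\rho)
-\frac1M\sum_{\nu,j}\psi(\tau_k-j+1)\phi'(y_{\nu j})u_{k\nu j}
-\beta\nabla_{w_k}\tau_k+\nabla_{w_k}P_{k+1}.
\end{equation}
The second term has norm at most $\|U\|\sqrt{MJ}/M\le(1+\kappa)\gamma$. The
fourth has norm at most $C\gamma b/r=C\kappa\gamma$. The third vanishes
unless $\rho/2\le\|w_k\|\le\rho$. In that range its norm is at most
$C\rho/\sqrt M$, while the first term has norm at least
$\rho/(3\kappa\sqrt M)$. So the norm of the third term is always at most
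$C\kappa$ times that of the first. It follows that
\[
(1-C\kappa)\,\frac\rho r\,\|\zeta(w_k/\rho)\|\le1+\frac1{20}+C\kappa,
\]
and hence $\|\zeta(w_k/\rho)\|\le3r/(2\rho)\le\kappa/50$. Therefore
\begin{equation}\label{eq:small}
\omega(w_k/\rho)\le1+\kappa,\qquad\|w_k\|\le2r<\rho/2,\qquad
|\beta|\le C\kappa\gamma.
\end{equation}

\emph{Step 2: all terms are switched on.} We have $\chi(a_{k-1})=0$ and
$|\partial\tau_k/\partial t_k|\le C$. By~\eqref{eq:small}, the derivative of
$P_k-\bar B_k$ with respect to $t_k$ is therefore $-\theta\gamma$ with
$|\theta-1|\le C\kappa$. Put $\xi=\zeta(z_k/\rho)$ and
$\alpha=\ip{v_k}\xi=t_k/\rho$. Then
\[
\gamma^{-1}\nabla_{z_k}F=\xi-\theta\sqrt{1-\|\xi\|^2}\,(v_k-\alpha\xi),
\qquad
\big\|\xi-\sqrt{1-\|\xi\|^2}\,v_k\big\|^2\ge1-\kappa-2|\alpha|.
\]
If $|t_k|\le J$, then $|\alpha|\le\frac1{100}$, and
\[
\gamma^{-1}\|\nabla_{z_k}F\|\ge\sqrt{1-\kappa-\tfrac1{50}}-C\kappa-\tfrac1{50}
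>\tfrac12,
\]
a contradiction. Thus $|t_k|>J$, and~\eqref{eq:small} gives $\tau_k=J$.

\emph{Step 3: $w_k$ is aligned with $\bar u_k$.} All factors
$\psi(\tau_k-j+1)$ now equal one. At most $\|y\|^2\le8\kappa^2J$ pairs
$(\nu,j)$ have $\phi'(y_{\nu j})\ne1$. Hence the second term
of~\eqref{eq:gw} is within $C\kappa\gamma$ of $-\gamma\bar u_k$.
By~\eqref{eq:small}, the first term is within $2\kappa\gamma$ of
$\gamma w_k/r$, and the third is zero. Consequently
$\|w_k/r-\bar u_k\|\le\frac1{20}+C\kappa\le\frac1{10}$. Since
$|\|\bar u_k\|^2-1|\le\kappa$ and $\zeta$ is $1$-Lipschitz,
\[
a_k\ge\frac{\|\bar u_k\|^2}{\sqrt{1+\|\bar u_k\|^2}}-\frac{\|\bar u_k\|}{10}
\ge\frac12. \qedhere
\]
\end{proof}

From now on $\kappa$ is fixed, and constants may depend on it.

\begin{lemma}\label{lem:smooth}
Let $U$ be regular. Then $F$ is coercive, each $F_i$ is $C^\infty$, and there
are absolute constants $C$ and $C_q$ such that the following hold.
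\begin{itemize}
\item[(a)] $F(0)-\inf F\le C\gamma KJ$.
\item[(b)] $\|\nabla F_i-\nabla F\|\le C\sqrt J$, and
$\|\nabla^qF_i\|\le C_q$ for every $q\ge2$.
\item[(c)] $\|\nabla F\|\le C\gamma\sqrt{KJ}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\sum_kW_k$ is coercive and is minimized at $0$. We have
$|P_k|\le2\gamma|t_k|\le C\gamma J$. The function $\bar B_k$ vanishes for
$\|w_k\|\ge\rho$, and otherwise
$|\bar B_k|\le\gamma\|U\|\|w_k\|\le C\gamma J$. This proves (a) and
coercivity.

(b) Restricting to lines shows that each derivative of positive order of
$\omega$, and of $z\mapsto\chi(\|z\|^2)$, is bounded independently of the
dimension. The chain and product rules then give, for $q\ge1$,
\begin{equation}\label{eq:scales}
\|\nabla^qt_k\|+\|\nabla^q\tau_k\|\le C_qJ^{1-q},\qquad
\big\|\nabla^q[\chi(a_{k-1})\phi(t_k/b)]\big\|\le C_qJ^{-q/2}.
\end{equation}
Since $\gamma\le\sqrt J$, for $q\ge2$ we obtain
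\[
\|\nabla^qW_k\|\le C_qJ^{2-q}\le C_q,\qquad
\|\nabla^qP_k\|\le C_q\big(J^{3/2-q}+J^{1-q/2}\big)\le2C_q.
\]

Next consider $\mathsf B(\tau,y)=\sum_j\psi(\tau-j+1)\phi(y_j)$ on
$\R\times\R^J$. A partial derivative involving $\tau$ receives a contribution
from at most one $j$. The derivatives in $y$ alone are diagonal tensors with
bounded entries. Hence
\[
|\mathsf B|\le2J,\qquad|\partial_\tau\mathsf B|\le C,\qquad
\|\nabla_y\mathsf B\|\le\sqrt J,\qquad\|\nabla^q\mathsf B\|\le C_q\quad(q\ge2).
\]
The function $B_{k\nu}$ is obtained by substituting $\tau_k$ for $\tau$ and a
linear map of norm at most $\sqrt2$ for $y$. In the chain rule of order
$q\ge2$, the only term containing a first derivative of $\mathsf B$ is
$\partial_\tau\mathsf B\,\nabla^q\tau_k$. Thus
\begin{equation}\label{eq:B}
|B_{k\nu}|\le2J,\qquad\|\nabla B_{k\nu}\|\le C\sqrt J,\qquad
\|\nabla^qB_{k\nu}\|\le C_q\quad(q\ge2),
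\end{equation}
and the same bounds hold for $\bar B_k$.

The $k$th summand of $F$ depends only on $(w_{k-1},z_k,w_k)$. Let $h^{(k)}$
denote the restriction of a vector $h$ to these blocks. For unit vectors
$h_1,\dots,h_q$ with $q\ge2$,
\[
|\nabla^qF[h_1,\dots,h_q]|\le C_q\sum_k\|h_1^{(k)}\|\|h_2^{(k)}\|\le2C_q.
\]

It remains to bound $F_i-F$. The coordinates of the map
$x\mapsto(\psi(2t_l^2/J^2))_{l>k}$ depend on disjoint blocks, so its
derivative of order $q\ge1$ has norm at most $C_qJ^{-q}$. Composing with
$\chi(\|\cdot\|^2)$ gives $\|\nabla^q\Theta_k\|\le C_qJ^{-q}$. Given $x$, let
$l$ be the largest index with $|t_l|>J/2$, or $l=0$ if there is none. For
$k<l$, the function $\Theta_k$ vanishes near $x$. For $k>l$, we have
$\tau_k(x)=0$, so every $B_{k\nu}$ vanishes near $x$. Hence at most one
summand of $F_i-F$ is nonzero near $x$. The product rule and~\eqref{eq:B}
complete the proof of (b).

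(c) We have $\|\nabla W_k\|\le C\gamma\sqrt J$, and
$\|\nabla P_k\|\le C\gamma$ by~\eqref{eq:scales}. On the support of
$\bar B_k$, inequality~\eqref{eq:beta} gives
$\|\nabla\bar B_k\|\le C\gamma+C\rho/\sqrt M\le C\gamma\sqrt J$. Each block
occurs in at most two summands of $F$, and (c) follows.
\end{proof}

\subsection{Query complexity}

The next lemma is a Gaussian form of the usual hidden-direction
argument~\cite{CDHS}.

\begin{lemma}\label{lem:gauss}
Let $U$ have $D$ independent $\mathcal N(0,I_d/d)$ columns, and let
$\eta\in(0,1)$. Consider a procedure with at most $R$ rounds. In each round it
chooses a vector $x_u\in\R^d$ for every column $u$ and learns all the numbers
$\ip u{x_u}$. Before or after any round, it may have some columns revealed.
Its choices depend only on an independent seed and on what it has learned. If
\[
d\ge20D\max\{(D+1)\kappa^{-2},\,R\eta^{-2}\},
\]
then each of the following events has probability at least $19/20$.
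\begin{itemize}
\item[(a)] $U$ is regular.
\item[(b)] In every round, $|\ip u{x_u}|\le\eta\|x_u\|$ for every column $u$
that is still hidden when $x_u$ is chosen.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $\E\|U^\top U-I\|_F^2=D(D+1)/d$ and Markov's
inequality.

For (b), fix $u$ and condition on the seed and the other columns. While $u$
is hidden, apply Gram--Schmidt to the successive vectors $x_u$. If $x_u$ lies
in the span of the vectors already constructed, add a new orthonormal vector
by a fixed rule. Use the same rule after $u$ is revealed or the procedure
stops. This gives orthonormal vectors $e_1,\dots,e_R$, where $e_s$ is a
function of $\ip u{e_1},\dots,\ip u{e_{s-1}}$. By induction and rotational
invariance, the numbers $\ip u{e_s}$ are independent $\mathcal N(0,1/d)$
variables. Their squares sum to more than $\eta^2$ with probability at most
$R/(d\eta^2)$. Otherwise the inequality in (b) holds for $u$, because the
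relevant $x_u$ lie in the span of $e_1,\dots,e_R$. A union bound over the
columns finishes the proof.
\end{proof}

\begin{lemma}\label{lem:count}
Suppose that
\begin{equation}\label{eq:budget}
JN_g+N_h<KMJ/100.
\end{equation}
Let $d$ satisfy the condition of Lemma~\ref{lem:gauss} with $D=K(MJ+1)$,
$R=N_f+N_g+N_h+1$ and $\eta=\kappa^2/(200MJ)$. For every method with budgets
$(N_f,N_g,N_h)$, there is a regular $U$ such that its output
on~\eqref{eq:hard} satisfies $\|\nabla F\|\le\gamma/20$ with probability at
most $1/10$.
\end{lemma}

\begin{proof}
Draw $U$ as in Lemma~\ref{lem:gauss}. We simulate the oracle by a procedure of
the kind described there. Each query, and the final output, is one round, in
which $v_l$ is paired with $z_l$ and $u_{l\nu j}$ with $w_l$.

\emph{The simulation.} We maintain a current stage $k$, initially $1$. The
vector $v_k$ and all vectors of earlier stages are revealed, and all vectors
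of later stages are hidden. A query $(i,x)$ is answered using the function
\[
\widetilde F_i=\sum_{l=1}^KW_l+\sum_{l\le k}P_l
-\sum_{l<k}\Big[\bar B_l+\widetilde\Theta_l\big(\pi_iB_{l\nu(i)}-\bar B_l\big)\Big]
-\pi_i\widetilde B_{k\nu(i)}.
\]
Here $\widetilde\Theta_l$ is $\Theta_l$ with the indices above $k$ omitted
from its sum. The function $\widetilde B_{k\nu}$ is $B_{k\nu}$ with $\phi$
replaced by the identity in each term whose vector is hidden at the start of
the round. Hidden vectors enter $\widetilde F_i$ only through the terms
\begin{equation}\label{eq:hidden}
\psi(\tau_k-j+1)\,\ip{u_{k\nu(i)j}}{w_k},
\end{equation}
and $\tau_k$ is a known function. The three types of query are handled as
follows.
\begin{itemize}
\item A value query requires only the inner products. Nothing is revealed.
\item For a gradient query, we reveal the $J$ vectors $u_{k\nu(i)j}$,
$j\in[J]$.
\item For a curvature query, we reveal $u_{k\nu(i)j}$ if
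$\tau_k(x)-j+1\in[\frac14,\frac12]$. There is at most one such $j$. Every other
term~\eqref{eq:hidden} is linear near $x$ and does not affect the answer.
\end{itemize}
If, after an answer, at least $MJ/100$ of the vectors $u_{k\nu j}$ have been
revealed, we pass to stage $k+1$ and reveal $v_{k+1}$ and the rest of stage
$k$. Leaving all $K$ stages would require the queries themselves to reveal at
least $KMJ/100$ vectors. By~\eqref{eq:budget}, we therefore have $k\le K$
throughout.

\emph{Agreement with the true oracle.} Suppose that both events of
Lemma~\ref{lem:gauss} occur, and consider a round with point $x$ and current
stage $k$. Splitting $\bar u_l$ into its revealed and hidden parts gives
\begin{equation}\label{eq:unaligned}
a_l(x)\le\frac{\|U\|}{10}+\sqrt{MJ}\,\eta<\frac14\qquad(l\ge k).
\end{equation}
For $l>k$ we also have $|t_l(x)|\le\rho\eta<\min\{b,\frac13\}$. Near $x$,
therefore, the functions $P_l$, $B_{l\nu}$ and $\psi(2t_l^2/J^2)$ vanish for
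all $l>k$. In particular, $\Theta_k=1$ and $\Theta_l=\widetilde\Theta_l$ for
$l<k$ near $x$.

If $\|w_k\|\ge\rho$, both $B_{k\nu}$ and $\widetilde B_{k\nu}$ vanish near
$x$. If $\|w_k\|<\rho$, each hidden vector satisfies
$|\ip{u_{k\nu j}}{w_k}|\le\rho\eta<1$, so the two functions again agree near
$x$. Thus $F_i=\widetilde F_i$ in a neighborhood of $x$. By induction on the
rounds, the simulated run is the true run. At its output,
\eqref{eq:unaligned} and Lemma~\ref{lem:grad} give $\|\nabla F\|>\gamma/20$.

It follows that the probability that $U$ is regular and the true run succeeds
is at most $1/20$. Since $U$ is regular with probability at least $19/20$,
some regular $U$ has success probability at most $1/19$.
\end{proof}

\begin{theorem}\label{th:lower}
There is $c>0$, depending only on $p$, with the following property. Let
$\bar m\le N\le cS$, and suppose that the budgets $(N_f,N_g,N_h)$ satisfy one
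of the conditions
\begin{itemize}
\item[(a)] $N_g\le N$ and $N_h\le c\,H(N)$;
\item[(b)] $N_g\le c\,\bar m$.
\end{itemize}
Then there is a dimension $n$, bounded by a polynomial in $N_f+N_h+H(N)$, in
which every method with these budgets returns an $\eps$-FOSP with probability
at most $1/10$ on some $C^\infty$ instance satisfying
Assumption~\ref{as:class}.
\end{theorem}

\begin{proof}
Constants in this proof depend only on $p$. Let
$M=\max\{1,\lfloor c_0\bar m\rfloor\}$ for a small $c_0\in(0,1)$. Then
$c_0\bar m/2\le M\le\bar m$. If $M\ge2$, we also have
$M\le2c_0\sigma^2/\eps^2$.

(a) For large constants $C_1,C_2\ge1$, set
\[
K=\Big\lceil\frac{200N}M\Big\rceil,\qquad
J=\Big\lfloor\min_{q\in[p]}\Big(\frac{S_q}{C_2N}\Big)^{2q/(2q-1)}\Big\rfloor,
\qquad A=\frac{20\eps}\gamma,\qquad
h=C_1\max_{q\in[p]}\lambda_qJ^{-1/(2q)}.
\]
If $c<1/(2C_2^2)$, then $J\ge1$ and $NJ\ge H(N)/(2C_2^2)>N_h$. Hence
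\[
JN_g+N_h<2NJ\le KMJ/100,
\]
which is~\eqref{eq:budget}. Define $f_i(x)=Ah\,F_i(x/h)$. We verify
Assumption~\ref{as:class} for every regular $U$, using
Lemma~\ref{lem:smooth}.

First, $A=20\eps\sqrt{M/J}$, so for $q\in[p]$ and $C_1$ large,
\[
\|\nabla^{q+1}f_i\|\le CAh^{-q}
\le\frac{20C\sqrt M\,\eps}{C_1^q\lambda_q^q}\le L_q.
\]
Second, all components coincide if $M=1$. If $M\ge2$ and $c_0$ is small, then
\[
\|\nabla f_i-\nabla f\|\le CA\sqrt J=20C\sqrt M\,\eps\le\sigma.
\]
Third, $f$ is coercive, and $K\le402N/(c_0\bar m)$. For $C_2$ large in terms
of $c_0$ and $C_1$,
\[
f(0)-\inf f\le20C\eps hKJ
\le C'\Delta\max_{q\in[p]}\frac N{S_q}J^{(2q-1)/(2q)}
\le\frac{C'}{C_2}\Delta\le\Delta.
\]
A method for $(f_i)$ gives a method for $(F_i)$ with the same budgets, and
$\|\nabla f(x)\|\le\eps$ is equivalent to $\|\nabla F(x/h)\|\le\gamma/20$.
Lemma~\ref{lem:count} now proves (a). The dimension $n=2Kd$ is polynomially
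bounded because $K$, $M$, $J$ and $N_g$ are all $\Oh(H(N))$.

(b) Taking $c<c_0/4$, we have $N_g<M/2$. Apply Lemma~\ref{lem:gauss} to $M$
vectors $u_1,\dots,u_M$, with $\eta=1/(10\sqrt M)$ and $R=N_f+N_g+N_h+1$.
On $\R^d$, define
\[
G_i(w)=\frac2{\sqrt M}\,\omega(w)-\pi_i\ip{u_{\nu(i)}}w,\qquad
G=\frac1m\sum_iG_i.
\]
For regular $U$, the linear part of $G$ has norm at most $\sqrt{2/M}$. So $G$
is nonnegative and coercive, and $G(0)=2/\sqrt M$.

Value and curvature queries can be answered without revealing a vector, and a
gradient query reveals one. At the output $w$, the set $I$ of hidden indices
therefore has $|I|>M/2$. Put $e=|I|^{-1/2}\sum_{\nu\in I}u_\nu$. On the two
events of Lemma~\ref{lem:gauss}, we have $\|e\|\le\sqrt2$ and
\[
-\ip e{\nabla G(w)}\ge\frac{\sqrt{|I|}}M-\frac\kappa{\sqrt M}-2\eta
\ge\frac{0.4}{\sqrt M}.
\]
Thus $\|\nabla G(w)\|>1/(4\sqrt M)$. Take $f_i(x)=Ah\,G_i(x/h)$ with
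$A=4\sqrt M\eps$ and $h=C_1\max_q\lambda_q$. Conditions (i) and (ii) follow as
in (a). The initial gap is at most $8\eps h=8C_1\Delta\bar m/S\le\Delta$ for
small $c$. Averaging over $U$ as in Lemma~\ref{lem:count} completes the proof.
\end{proof}

\begin{remark}
Chains of hidden directions and the radial map $\zeta$ come from Carmon et
al.~\cite{CDHS}. Spreading a direction over all components and testing
alignment with it follows Peng, Tang and Jia~\cite{PTJ}. The factors
$\Theta_k$ adapt the noise localization of Arjevani et al.~\cite{ACDFSW};
see also~\cite{Chen}. For large $m$, part~(b) of Theorem~\ref{th:lower} is a
counterpart of the gradient bound in~\cite{Chen}. The new ingredient is the
sequence of switches, which makes one gradient worth $J$ curvature queries
and yields part~(a).
\end{remark}

\begin{remark}
Taking $N_h=0$ and $N=cS$ shows that $\Omega(S)$ queries are necessary when
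every query returns all derivatives, provided that $\bar m\le cS$. This is
the total-query problem of~\cite{PTJ,WuFS,Chen}. For fixed constants, $p=2$
and $m\ge\sigma^2\eps^{-2}$, it gives $\Omega(\eps^{-3})$ without the
logarithmic loss in~\cite{Chen}. That paper also requires $\nabla f$ to be
globally bounded. Our instance meets this requirement, since
$KJ=\Oh(\eps^{-4/3})$ in this regime and Lemma~\ref{lem:smooth}(c) gives
$\|\nabla f\|=\Oh(\eps\sqrt{KJ})$. Part~(a) therefore applies to their
reusable-sample model as well.
\end{remark}

\section{OFF methods with lazy gradients}\label{sec:upper}

We now show that Theorem~\ref{th:lower} is sharp up to logarithmic factors.
Assumption~\ref{as:class} is in force throughout. Fix $N\in[\bar m,S]$, let
$q$ attain the minimum in~\eqref{eq:H}, and write $\lambda=\lambda_q$ and
$\mu=2q/(2q-1)$. Thus $L_q\lambda^q=\sqrt{\bar m}\,\eps$.

We call the sum \emph{large} if $m\ge\sigma^2/\eps^2$, in which case
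$\sigma^2\le\bar m\eps^2$. Otherwise we call it \emph{small}, and then
$\bar m=m$.

\subsection{Gradient tracking}

We estimate gradient differences by integrating Hessian-vector products, as
in~\cite{ACDFSS}. The exponent $\mu$ comes from using randomized quadrature of
Bakhvalov's type~\cite{Bak} on each component.

\begin{lemma}\label{lem:quad}
Let $\|y-x\|\le\ell$, let $i\in[m]$, and let $J\ge1$ be an integer. With $qJ$
Hessian-vector products of $f_i$, one can compute a random vector $Y_i$ such
that
\[
\E Y_i=\nabla f_i(y)-\nabla f_i(x),\qquad
\E\|Y_i-\E Y_i\|^2\le\bar m\eps^2(\ell/\lambda)^{2q}J^{1-2q}.
\]
\end{lemma}

\begin{proof}
The required mean is $\int_0^1\varphi$, where
$\varphi(t)=\nabla^2f_i(x+t(y-x))(y-x)$. Split $[0,1]$ into $J$ equal cells.
If $q=1$, put $\hat\varphi=0$. If $q\ge2$, let $\hat\varphi$ be, on each
cell, the polynomial of degree at most $q-2$ that interpolates $\varphi$ at
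$q-1$ distinct points. In the latter case $\varphi^{(q-2)}$ is
$L_q\ell^q$-Lipschitz. In both cases, therefore,
$\|\varphi-\hat\varphi\|\le L_q\ell^qJ^{1-q}$. Draw $\xi_j$ independently and
uniformly from the $j$th cell, and set
\[
Y_i=\int_0^1\hat\varphi+\frac1J\sum_{j=1}^J(\varphi-\hat\varphi)(\xi_j).
\]
This vector is unbiased, and its variance is at most
$L_q^2\ell^{2q}J^{1-2q}$.
\end{proof}

We also use the median-of-means rule~\cite{NY}. If a random vector has
variance at most $V$, then
\begin{equation}\label{eq:mom}
\Oh\big((1+V/\alpha^2)\log(2/\delta)\big)
\end{equation}
independent copies determine its mean to within $\alpha$ with probability at
least $1-\delta$. To see this, average over groups of size
$1+\lfloor36V/\alpha^2\rfloor$. Each average has error at most $\alpha/3$ with
probability at least $3/4$. With $\Oh(\log(2/\delta))$ groups, more than half
of the averages have this accuracy with probability at least $1-\delta$. One
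then returns an average that lies within $2\alpha/3$ of more than half of them.

\begin{lemma}\label{lem:edge}
Let $\|y-x\|\le\ell$, $\Lambda\ge1$ and $\delta\in(0,1)$. The difference
$\nabla f(y)-\nabla f(x)$ can be estimated to within $\eps/\Lambda$, with
probability at least $1-\delta$, using $\Oh(\Gamma\Lambda^2\log(2/\delta))$
component Hessian-vector products. Here
\begin{itemize}
\item[(a)] $\Gamma=\bar m(\ell/\lambda)^\mu$ if $\ell\ge\lambda$;
\item[(b)] $\Gamma=1+\bar m(\ell/\lambda)^2$ if $\ell<\lambda$ and the sum is
large;
\item[(c)] $\Gamma=\bar m(\ell/\lambda)^2$ if $\ell<\lambda$, the sum is
small, and $x,y$ lie within $\lambda$ of an anchor point at which every
component has received a curvature query.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $J=\lceil(\ell/\lambda)^\mu\rceil$ in Lemma~\ref{lem:quad}, so that
each $Y_i$ has variance at most $\bar m\eps^2$. For a small sum, the average
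of independent $Y_1,\dots,Y_m$ has variance at most $\eps^2$ and costs $qJm$
products. For a large sum, $Y_i$ with a uniformly random $i$ has variance at
most $4\sigma^2+\bar m\eps^2\le5\bar m\eps^2$ and costs $qJ$ products. Both
estimators are unbiased, and~\eqref{eq:mom} applies.

(b) The Landau--Kolmogorov inequality~\cite{Kol} states that a function
$g:\R\to\R$ with $|g|\le a$ and $g^{(q-1)}$ Lipschitz with constant $L$ is
itself Lipschitz with constant $C_qa^{1-1/q}L^{1/q}$. Apply it to the
projections of $\nabla f_i-\nabla f$ along lines. This map is then Lipschitz
with constant
\[
C_q\sigma^{1-1/q}(2L_q)^{1/q}\le2C_q\sqrt{\bar m}\,\eps/\lambda.
\]
Hence $Y_i$, with $J=1$ and a uniformly random $i$, has variance
$\Oh(\bar m\eps^2(\ell/\lambda)^2)$. Apply~\eqref{eq:mom}.

(c) We use Taylor control variates, as in~\cite{ZXG,WuFS}. Let $T_i$ be the
Taylor polynomial of degree $q-2$ of $\nabla^2f_i$ at the anchor, with $T_i=0$
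if $q=1$. On the segment $[x,y]$ we have
$\|\nabla^2f_i-T_i\|\le L_q\lambda^{q-1}=\sqrt m\,\eps/\lambda$. For
independent uniform $i\in[m]$ and $\xi\in[0,1]$, let
$Z=(\nabla^2f_i-T_i)(x+\xi(y-x))\,(y-x)$. Then
\[
\nabla f(y)-\nabla f(x)=\frac1m\sum_i\int_0^1T_i(x+t(y-x))(y-x)\,dt+\E Z,
\qquad\|Z\|\le\sqrt m\,\eps\ell/\lambda.
\]
The integrals need no further query. If $\Gamma\Lambda^2\le1$, estimate
$\E Z$ by zero. Otherwise apply~\eqref{eq:mom} to $Z$.
\end{proof}

Algorithm~\ref{alg:track} combines these estimates by the binary-ancestor
rule used in~\cite{Chen}, with quadrature in place of gradient differences.
It serves any outer method that makes at most $\bar k$ steps, each of length
at most $s$.

\begin{algorithm}[h]
\caption{Lazy gradients by randomized quadrature.}\label{alg:track}
\begin{algorithmic}[1]
\Require $N$, $\eps$, $\delta$, $s$, $\bar k$, and the constants in
Assumption~\ref{as:class}.
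\State Set $\Lambda=48(2+\log_2(\bar k+1))$ and $\delta'=\delta/(\bar k+1)$.
\State Let $\Pi$ be the least element of $\{1,2,4,\dots\}$ with
$\Pi\ge\bar k\bar m/N$.
\State If $s<\lambda$, let $E$ be the largest power of two with $Es<\lambda$.
\For{$k=0,1,\dots,\bar k$}
\State Receive $x_k$ from the outer method.
\If{the sum is small, $s<\lambda$, and $E$ divides $k$}
\State Make $x_k$ an anchor by one curvature query to each component.
\EndIf
\If{$\Pi$ divides $k$}
\State Estimate $\nabla f(x_k)$ from component gradients, and call the result
$g_k$.
\Else
\State Let $e$ be the largest power of two dividing $k$.
\State Estimate $\nabla f(x_k)-\nabla f(x_{k-e})$ by Lemma~\ref{lem:edge}
with $\ell=es$.
\State Add this estimate to $g_{k-e}$ to obtain $g_k$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Every estimate uses fresh randomness, accuracy $\eps/\Lambda$ and failure
probability $\delta'$. When $\Pi$ divides $k$, we compute the full gradient
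for a small sum, and apply~\eqref{eq:mom} to sampled component gradients for
a large sum.

\begin{lemma}\label{lem:track}
Suppose that $s\bar k=\Oh(\Delta/\eps)$. With probability at least
$1-\delta$, Algorithm~\ref{alg:track} satisfies
$\|g_k-\nabla f(x_k)\|\le\eps/48$ for all $k$. It uses no function values and
$\Ot(N)$ component gradients. In addition, it uses $\Ot(H(N))$ curvature
queries for a small sum, or $\Ot(H(N)+\bar k)$ component Hessian-vector
products for a large sum. The hidden logarithms are in $\bar k+2$ and
$2/\delta$.
\end{lemma}

\begin{proof}
Suppose that $es<\lambda$. Then $e$ divides $E$, so $[k-e,k]$ lies in an
interval $[jE,(j+1)E]$. For a small sum, $x_{jE}$ is therefore an anchor as
required in Lemma~\ref{lem:edge}(c).

Each estimate is drawn after its endpoints have been fixed. By a conditional
union bound, all estimates are accurate with probability at least $1-\delta$.
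Passing from $k$ to $k-e$ removes one nonzero binary digit. Hence $g_k$ is a
sum of at most $2+\log_2(\bar k+1)$ estimates, which proves the accuracy
claim.

At most $1+\bar k/\Pi\le2N/\bar m$ indices are divisible by $\Pi$, and each
costs $\Ot(\bar m)$ gradients. At every other index, $e\le\Pi/2<\bar k\bar m/N$,
so $\ell/\lambda=\Oh(S_q/N)$. There are logarithmically many values of $e$,
and each occurs at most
\[
\frac{\bar k}e=\Oh\Big(\frac\Delta{\eps\ell}\Big)
=\Oh\Big(\frac{S_q\lambda}{\bar m\ell}\Big)
\]
times. By Lemma~\ref{lem:edge}, a value of $e$ with $\ell\ge\lambda$ costs in
total
\[
\Ot\big(S_q(\ell/\lambda)^{\mu-1}\big)=\Ot\big(S_q(S_q/N)^{\mu-1}\big)
=\Ot(H(N))
\]
products. A value with $\ell<\lambda$ costs $\Ot(S_q)$ products for a small
sum and $\Ot(S_q+\bar k)$ for a large sum. Since $2Es\ge\lambda$, the anchors
cost at most $m(1+2s\bar k/\lambda)=\Oh(S_q)$ curvature queries. Finally,
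$S_q\le H(N)$ because $N\le S_q$.
\end{proof}

\subsection{First- and second-order stationarity}

\begin{theorem}\label{th:upper}
Suppose that Assumption~\ref{as:class} holds with known constants, and let
$\bar m\le N\le S$ and $\delta\in(0,1)$. In every dimension, an OFF method
returns an $\eps$-FOSP with probability at least $1-\delta$ using $\Ot(N)$
component gradients and
\begin{itemize}
\item[(a)] $\Ot(H(N))$ curvature queries, if $m<\sigma^2\eps^{-2}$;
\item[(b)] $\Ot(H(N)+L_1\Delta\eps^{-2})$ component Hessian-vector products,
if $m\ge\sigma^2\eps^{-2}$.
\end{itemize}
The hidden constants depend only on $p$, and the hidden logarithms are in
$2+L_1\Delta\eps^{-2}$ and $2/\delta$.
\end{theorem}

\begin{proof}
Let $s=\eps/(3L_1)$ and $\bar k=\lfloor6\Delta/(s\eps)\rfloor$, and obtain
$g_k$ from Algorithm~\ref{alg:track}. Return $x_k$ if $\|g_k\|\le2\eps/3$ or
$k=\bar k$. Otherwise set $x_{k+1}=x_k-sg_k/\|g_k\|$. On the event of
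Lemma~\ref{lem:track}, whenever $\|g_k\|>2\eps/3$ this step satisfies
\[
f(x_k)-f(x_{k+1})\ge s\Big(\|g_k\|-\frac\eps3\Big)-\frac{L_1s^2}2
\ge\frac{s\eps}6.
\]
Since $(\bar k+1)s\eps/6>\Delta$, some $k\le\bar k$ has $\|g_k\|\le2\eps/3$.
The returned point is therefore an $\eps$-FOSP. Lemma~\ref{lem:track} gives
the costs.
\end{proof}

For second-order stationarity we use the following results
from~\cite[Lemma~5 and Theorem~5]{Zhu}. Run OFF-RN2CM with a tolerance
$\eps'<L_2$, and set its parameters $\hat\mu$ and $\eta$ to $1$ and $L_2$. Its
steps have length at most $2\sqrt{\eps'/L_2}$. Suppose that, at every
iteration,
\begin{equation}\label{eq:zhu}
\|g_k-\nabla f(x_k)\|\le\frac{\eps'}3,\qquad
\|Q_k-\nabla^2f(x_k)\|\le\frac{\sqrt{L_2\eps'}}{18},
\end{equation}
and that the Rayleigh quotient of its approximate eigenvector is within
$\sqrt{L_2\eps'}/2$ of $\lambda_{\min}(Q_k)$. Then it stops within
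$\Oh(1+\Delta\sqrt{L_2}\,\eps'^{-3/2})$ iterations at a
$(\frac{76}9\eps',\frac{32}9\sqrt{L_2\eps'})$-SOSP. For fixed constants,
Hessian subsampling and the Lanczos method meet the requirements on $Q_k$ and
on the eigenvector with high probability. Together with the conjugate gradient
solve, they use $\Ot(\eps'^{-5/4})$ component Hessian-vector products per
iteration~\cite[Lemma~2 and the proof of Corollary~8]{Zhu}.

\begin{corollary}\label{cor:main}
Fix $p,\Delta,\sigma,L_1,\dots,L_p$. There are $c,\eps_0>0$, independent of
$m$, such that the following hold under Assumption~\ref{as:class} whenever
$\eps\le\eps_0$ and $\bar m\le N\le c\,\bar m^{1-1/(2p)}\eps^{-1-1/p}$. Put
\[
H_*=\bar m\,\big(\eps^{-2p-2}/N\big)^{1/(2p-1)}.
\]
\begin{itemize}
\item[(a)] For any value budget, in sufficiently high dimension, finding an
$\eps$-FOSP with probability at least $1/2$ and at most $N$ gradient queries
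requires $\Omega(H_*)$ curvature queries.
\item[(b)] An OFF method finds an $\eps$-FOSP with high probability using
$\Ot(N)$ component gradients and $\Ot(H_*)$ curvature queries.
\item[(c)] If $p\ge2$ and $m\ge\sigma^2\eps^{-2}$, then
$H_*\asymp(\eps^{-6p}/N)^{1/(2p-1)}$. In this case OFF-RN2CM, with gradients
from Algorithm~\ref{alg:track}, finds an $(\eps,\sqrt{L_2\eps})$-SOSP with
high probability using $\Ot(N)$ component gradients and $\Ot(H_*)$ component
Hessian-vector products. Here the logarithms also involve $n$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $S_q\asymp\bar m\eps^{-1}(\sqrt{\bar m}\,\eps)^{-1/q}$ and
$\sqrt{\bar m}\,\eps\le\sigma+\eps$. Hence
$S\asymp S_p\asymp\bar m^{1-1/(2p)}\eps^{-1-1/p}$. The exponent in~\eqref{eq:H}
decreases with $q$, so for $N\le S$,
\[
N(S/N)^{2p/(2p-1)}\le H(N)\le N(S_p/N)^{2p/(2p-1)}.
\]
Thus $H(N)\asymp H_*$, and Theorem~\ref{th:lower} gives (a). For a large sum,
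$H(N)\ge S\asymp\eps^{-3}$. This absorbs the additional term in
Theorem~\ref{th:upper}(b) and proves (b).

For (c), take $\eps'=\eps/16$, $s=2\sqrt{\eps'/L_2}$, and $\bar k$ equal to
the iteration bound quoted above. Then $s\bar k=\Oh(\Delta/\eps)$, and
Lemma~\ref{lem:track} supplies the gradient condition in~\eqref{eq:zhu}. A
union bound combines it with the Hessian and eigenvector events. On their
intersection, the output is an $(\eps,\sqrt{L_2\eps})$-SOSP. The work outside
Algorithm~\ref{alg:track} amounts to $\Ot(\eps^{-11/4})$ products, which is
also absorbed by $\Ot(H_*)$. Stopping any run that would exceed these counts
makes them worst-case budgets.
\end{proof}

\begin{remark}
For $p=2$ and $m\ge\sigma^2\eps^{-2}$, the optimal curve is
$N_gN_h^3\approx\eps^{-12}$. One end is
$(N_g,N_h)\approx(\eps^{-3},\eps^{-3})$, which has the known optimal total
cost. The other is $(\eps^{-2},\eps^{-10/3})$, and
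Theorem~\ref{th:lower}(b) shows that the curve cannot be continued past it.
Every point on the curve has total cost below the $\Ot(\eps^{-7/2})$ bound
of~\cite{Zhu}. For general $p$, the price of the smallest gradient budget is
$\eps^{-3-1/(2p-1)}$, up to logarithmic factors.
\end{remark}

\section{Conclusions}\label{sec:con}

For high-dimensional finite sums with globally Lipschitz component
derivatives and bounded gradient deviations, the function $H$
in~\eqref{eq:H} gives the price of lazy gradients. The lower bound allows
function values and all higher derivatives. OFF methods match it up to
logarithmic factors and, for large sums, an additive term of lower order in
$\eps$. For large sums they need only gradients and Hessian-vector products.

Three questions remain. For $m<\sigma^2\eps^{-2}$, our matching method uses
full derivative tensors and guarantees only first-order stationarity, so the
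corresponding matrix-free bound is not determined here. We have not treated
a curvature tolerance much smaller than $\sqrt\eps$. Finally, we do not know
whether the logarithmic factors in the upper bounds can be removed.

\end{document}
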